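# Bias-Free Score Networks in Diffusion Models: Wrong Scores and Exact Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score network analyzed by Han, Razaviyayn and Xu is a ReLU network without bias terms whose inputs are the state and the time. It is therefore positively homogeneous, and we ask which distributions it can generate. We first observe that, in their parameterization, it cannot approximate the score of any nondegenerate distribution. We then divide its output by a suitable time input and train with likelihood weighting. The score remains wrong unless the data lie on a sphere about the origin. Nevertheless, the perfectly trained sampler converges to the data distribution if and only if the direction of a data point determines its norm. After a generic translation, this covers every bounded distribution carried by a set of Hausdorff dimension less than $d-1$.

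If the data have a density, the sampler instead collapses each ray to the harmonic mean of the norm along it. For example, it turns the uniform law on the unit ball into the uniform law on the sphere of radius $1-1/d$. We also prove a Wasserstein bound with no score approximation term, and deduce that gradient descent on the two-layer network is consistent for all the recoverable distributions. The time input matters: a bias-free denoiser that receives the noise standard deviation generates none of them.

## 1 Introduction

Diffusion models produce samples by reversing a noising process, with a neural network in place of the unknown score [17]. Their analysis usually has two parts. One shows that the trained network is close to the score in $L^2$, and then converts this into a sampling guarantee by Girsanov's theorem [3].

Han, Razaviyayn and Xu [6] study the first part for gradient descent (GD) on the network

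$$f(z)=\frac1{\sqrt m}\sum_{r=1}^m a_r(\omega_r\cdot z)_+,\qquad z=(x,t-T_0).\tag{1.1}$$

This network has no bias, so it is *homogeneous*: $f(cz)=cf(z)$ for $c>0$. The same holds for bias-free ReLU networks of any depth, which are used deliberately in imaging [13, 21]. A homogeneous network cannot treat the scale of the state and the time as separate variables. This obstructs score approximation, but it leaves open what the sampler does:

> *Which distributions can a bias-free network with a time input learn to generate?*

**Our Work and Contributions.** We answer this question for a parametric form in which the output of the network is divided by its time input. Call the law of $X$ a *radial graph* if $|X|$ is almost surely a measurable function of $X/|X|$. For bounded data with $\mathbb E|X|^{-1}<\infty$, we prove the following.

1. The score error is bounded away from zero. In the form used in [6], this holds for every nondegenerate distribution. In our form, it holds whenever $|X|$ is not constant (Theorem 3.2).
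2. The perfectly trained sampler recovers the data distribution if and only if that distribution is a radial graph. For data with a density, we identify the limit explicitly (Theorem 3.5).
3. The sampling error is controlled by the excess loss over the best *homogeneous* function. On a Lipschitz star-shaped hypersurface, the only other term is $O(\sqrt{dT_0})$, where $T_0$ is the terminal time (Theorem 3.8).
4. GD on the two-layer network learns every radial graph (Theorem 3.9).

The main difficulty is synchronization. The trained sampler passes through a correctly distributed point, but at a random time, whereas we read its output at a fixed time. We determine when these two times agree.

**Related Literature.** Three lines of work are relevant.

First, gradient-based training of two-layer score networks is studied in [6, 18] through the neural tangent kernel (NTK) [7]. The primer [22] notes that Bayes denoisers are generally not homogeneous, and explains the success of homogeneous networks by concentration of the norm in high dimension. Our results need no such concentration. Khelifa, Turner and Venkataramanan [9] show that solenoidal score errors are harmless because they preserve every marginal. Our mechanism instead preserves the time integral of the marginals, up to a random stopping time.

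Second, our model is time-independent in the coordinates of stochastic localization [4, 14]. The closest result is that of Wu et al. [19]. They show that, for data of constant norm, the Bayes denoiser is itself time-independent in these coordinates. We show that exact sampling extends from spheres to all radial graphs, and no further. Time-independent denoisers in other coordinates are studied in [8, 15]. The guarantee of Kadkhodaie et al. [8] contains a term proportional to $k^3/d+k^5/d^2$, where $k$ is an intrinsic dimension. For our sampler, the error vanishes in each fixed dimension.

Lastly, our coupling lemma is a version of Krylov's theorem on matching the occupation measure of an Itô process by a time-homogeneous diffusion [11]; see also Gyöngy [5]. We include a proof, but the idea is theirs. Conservation of flux is also the principle behind Poisson flow models [20].

## 2 Preliminaries and Problem Statement

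We write $\hat x=x/|x|$, $\mathbb B_R$ for the closed ball of radius $R$, $\Pi_D$ for the projection onto $\mathbb B_D$, and $\gamma_v$ for the density of $\mathcal N(0,vI_d)$. The letter $B$ always denotes a standard Brownian motion. We identify densities with their measures.

**Forward Process.** Let $X=X_0\sim p_0$ with $|X|\le D$, and let

$$dX_t=-\tfrac12g(t)X_t\,dt+\sqrt{g(t)}\,dB_t,$$

where $g$ is positive and continuous and $\int_0^\infty g=\infty$. Put $\alpha(t)=\exp(-\frac12\int_0^tg)$ and $h=1-\alpha^2$. The score is $(\alpha f_*-x)/h$, where $f_*(x,t)=\mathbb E[X\mid X_t=x]$. Define

$$\tau(t)=h(t)/\alpha(t),\qquad u(t)=\alpha(t)^2/h(t).$$

Then $X_t/\tau(t)$ has the law of $W_{u(t)}$, where

$$W_u=uX+B_u$$

and $B$ is independent of $X$. For $g\equiv1$ we have $\tau(t)=2\sinh(t/2)$. For $g(t)=2/\sqrt{4+t^2}$, a schedule allowed in [6], we have exactly $\tau(t)=t$.

**Time-reversed Process.** Given a denoiser $\bar f$, the usual sampler evolves in the reversed time $s=-t$ according to

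$$dY=g\Big[\tfrac12Y+\frac{\alpha\bar f(Y,t)-Y}{h}\Big]ds+\sqrt g\,dB_s .$$

Since $\tau'/\tau=g\alpha^2/h+g/2$ and $du=g\alpha^2h^{-2}ds$, the process $Z=Y/\tau$ satisfies $dZ=\bar f\,du+dB_u$.

**Neural Network-Based Parameterization.** The denoiser in [6] is $\Pi_Df(x,t-T_0)$. We use

$$\bar f(x,t)=\Pi_D\Big(\frac{f(x,\tau(t))}{\tau(t)}\Big).\tag{2.1}$$

If $f$ is homogeneous, then $\bar f(x,t)=F(x/\tau(t))$ with $F=\Pi_Df(\cdot,1)$. Every measurable $F:\mathbb R^d\to\mathbb B_D$ arises from some homogeneous $f$. The sampler becomes

$$dZ^F_u=F(Z^F_u)\,du+dB_u,\qquad Z^F_0=0,\tag{2.2}$$

which has a unique weak solution by Girsanov's theorem. The initial condition corresponds to $Y\sim\mathcal N(0,I_d)$ at $t=\infty$. The output at time $t$ is $Y/\alpha(t)=Z^F_u/u$.

**Score Matching.** Let $U=u(T_0)$, so that $1/U\sim g(0)T_0$ as $T_0\to0$. Denoising score matching on $[T_0,\infty)$ with the likelihood weight $g/2$ of [16] is

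$$\mathcal L_U(F)=\frac12\int_0^U\mathbb E|F(W_u)-X|^2\,du .$$

Define

$$G_x^U(w)=\int_0^U\gamma_u(w-ux)\,du,\qquad G^U=\mathbb E\,G_X^U,\qquad V^U=\frac{\mathbb E[XG_X^U]}{G^U}.$$

The minimizer of $\mathcal L_U$ is $V^U$, which takes values in $\mathbb B_D$. The excess loss is

$$\mathcal E_U(F):=\mathcal L_U(F)-\mathcal L_U(V^U)=\frac12\int|F-V^U|^2G^U .$$

We omit the superscript when $U=\infty$, and call $Z^V$ the *perfectly trained sampler*.

## 3 Main Results

We first show that the score cannot be learned. We then couple the sampler to the forward process, characterize its limit, and treat finite $T_0$ and training. The following assumption is in force throughout.

**Assumption 3.1.** $|X|\le D$ almost surely, and $M:=\mathbb E|X|^{-1}<\infty$.

In particular, $MD\ge1$.

### 3.1 Approximation

**Theorem 3.2 (Score Error).**

(a) *Suppose that $g$ is real-analytic and $p_0$ is not a point mass. There is $c>0$ such that, for all $T_0\in[0,\frac12]$ and all measurable homogeneous $f$,*

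$$\int_1^2\mathbb E\big|\Pi_Df(X_t,t-T_0)-f_*(X_t,t)\big|^2dt\ge c .$$

(b) *If $|X|$ is not almost surely constant, then $\inf_F\int_1^2\mathbb E\big|F(W_u)-\mathbb E[X\mid W_u]\big|^2du>0$.*

Every function in the NTK space of (1.1) is homogeneous. Part (a) therefore shows that the approximation bound and the final rate in [6, Theorems 3.7 and 3.13] cannot hold for that architecture as stated. The approximation result used there [1, Proposition 6] concerns inputs with an added constant coordinate. Adding such a coordinate removes this obstruction.

*Proof.* (a) Substitute $x=(t-T_0)w$ and write $p_t$ for the density of $X_t$. The left side is at least $\int e(w,T_0)\,dw$, where

$$e(w,T_0)=\min_{|v|\le2D}\int_1^2\big|\Pi_D((t-T_0)v)-f_*((t-T_0)w,t)\big|^2(t-T_0)^dp_t((t-T_0)w)\,dt .$$

Restricting to $|v|\le2D$ loses nothing because $t-T_0\ge\frac12$. The function $e$ is continuous, so its integral is lower semicontinuous in $T_0$ by Fatou's lemma. It suffices to show that the integral is positive for each $T_0$.

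The function $f_*$ is real-analytic. Moreover $|f_*|<D$, since $f_*$ is the mean of a nondegenerate law on $\mathbb B_D$. If $e(w,T_0)=0$, it follows that $f_*((t-T_0)w,t)=(t-T_0)v$ on $[1,2]$, and hence for all $t>T_0$. Boundedness forces $v=0$. If this held for all $w$, then $f_*(\cdot,1)$ would vanish identically. But its Jacobian is $\frac\alpha h\operatorname{Cov}(X\mid X_1=x)\ne0$.

(b) The infimum is attained by an orthogonal projection. If it is zero, then by continuity

$$\mathbb E[X\mid W_u=w]=\nabla_w\log\mathbb E\,e^{w\cdot X-u|X|^2/2}$$

is the same function for $u=1$ and $u=2$. The measures $e^{-|x|^2/2}p_0$ and $e^{-|x|^2}p_0$ then have proportional Laplace transforms, so $|X|$ is constant. ∎

### 3.2 Coupling

Let $\delta(v,w)$ be the distance from $v$ to the ray $\{sw:s\ge0\}$. We need the following estimates, proved in Appendix A.

**Lemma 3.3.** *Let $|x|=r>0$ and $R>0$.*

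(i) $G_x(\mathbb B_R)\le\min\{2R/r,\ R/r+1/(2r^2)\}$, *and* $G_x(\mathbb B_R)/R\to1/r$ *as* $R\to\infty$.

(ii) $\int_{2R/r}^\infty\mathbb P(|ux+B_u|\le R)\,du\le2/r^2$.

(iii) $\int_{\mathbb B_R}\delta(x,w)G_x(w)\,dw\le\sqrt{8dR/r}+2/r$.

(iv) *If $x'=r'\hat x$ with $r'\ge r$, then $G_x\ge(r/r')^{d/2}G_{x'}$.*

Since $\delta(\cdot,w)$ is convex, Jensen's inequality gives

$$G(\mathbb B_R)\le2MR,\qquad\int_{\mathbb B_R}\delta(V,w)\,G\le\int_{\mathbb B_R}\mathbb E[\delta(X,w)G_X]\le\sqrt{8dMR}+2M .\tag{3.1}$$

In particular, $G$ is finite and $V^U\to V$ almost everywhere.

**Lemma 3.4 (Coupling).**

(a) *Let $U<\infty$ and $Z=Z^{V^U}$. After adjoining an independent random variable at time zero, there is a stopping time $\zeta$ such that $Z_\zeta$ has the law of $W_U$ and*

$$\mathbb E\int_0^\zeta\mathbf 1_A(Z_u)\,du=G^U(A)\quad\text{for all Borel }A.$$

(b) *For all Borel $A$, we have $\mathbb E\int_0^\infty\mathbf 1_A(Z^V_u)\,du\le G(A)$.*

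We use two standard facts, with $p>d$. If $F$ and $c$ are bounded and measurable and $\inf c>0$, then $c-\frac12\Delta-F\cdot\nabla$ maps $W^{2,p}(\mathbb R^d)$ onto $L^p(\mathbb R^d)$ [12, Chapter 11]. Also, Itô's formula holds for $W^{2,p}$ functions of a Brownian motion with bounded drift [10, Section 2.10].

*Proof.* (a) Let $q$ be the density of $W_U$, and put $k=q/G^U$. Since $G^U$ is positive and lower semicontinuous, $k$ is locally bounded. Let $\zeta$ be the first time that $\int_0^uk(Z_s)\,ds$ reaches an independent standard exponential variable. Let $\mu$ be the expected occupation measure of $Z$ on $[0,\zeta]$.

Write $L=\frac12\Delta+V^U\cdot\nabla$. Fix $0\le b\in C_c(\mathbb R^d)$, $\lambda>0$ and $k_n=\min(k,n)$. Choose $\varphi\in W^{2,p}$ with $(\lambda+k_n-L)\varphi=b$. Both $\varphi$ and $\nabla\varphi$ are bounded, so Itô's formula gives

$$\varphi(w)=\mathbb E_w\int_0^\infty e^{-\lambda u-\int_0^uk_n(Z_s)ds}\,b(Z_u)\,du\in[0,\|b\|_\infty/\lambda].$$

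Itô's formula for $W$ gives $\int\varphi q-\varphi(0)=\int(L\varphi)G^U$. Hence

$$\mathbb E\int_0^\zeta e^{-\lambda u}b(Z_u)\,du\le\varphi(0)=\int(k\varphi-L\varphi)G^U\le\int bG^U+\frac{\|b\|_\infty}\lambda\int(k-k_n)G^U .$$

Since $\int kG^U=1$, we may let $n\to\infty$ and then $\lambda\to0$. This gives $\mu\le G^U$, and in particular $\mathbb E\zeta\le U$. The law of $Z_\zeta$ is $k\mu\le q$. Both measures have mass one, so they are equal. As $k>0$ almost everywhere, $\mu=G^U$.

(b) Fix $s$. Since $V^U\to V$ boundedly almost everywhere, Girsanov's theorem shows that the law of $Z^{V^U}$ on $[0,s]$ converges in total variation to that of $Z^V$. For every $R$,

$$\mathbb P(\zeta\le s)\le\mathbb P(|W_U|\le R)+\mathbb P\big(Ds+\max_{u\le s}|B_u|>R\big),$$

so $\mathbb P(\zeta\le s)\to0$ as $U\to\infty$. Part (a) now gives $\mathbb E\int_0^s\mathbf 1_A(Z_u^V)\,du\le G(A)$. Let $s\to\infty$. ∎

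### 3.3 Distribution Recovery

Define the harmonic mean of the norm in the direction $\theta$, and the corresponding point, by

$$\rho(\theta)=\frac1{\mathbb E[\,|X|^{-1}\mid\hat X=\theta\,]},\qquad\Phi(\theta)=\rho(\theta)\,\theta .$$

Thus $p_0$ is a radial graph exactly when $X=\Phi(\hat X)$ almost surely.

**Theorem 3.5 (Generated Distribution).** *Let $Z=Z^V$ and $u\to\infty$.*

(a) *The law of $Z_u/u$ converges to $p_0$ if and only if $p_0$ is a radial graph.*

(b) *If $p_0$ is a radial graph or has a density, then $Z_u/u$ converges in $L^1$ to a random vector with the law of $\Phi(\hat X)$.*

For the uniform law on $\mathbb B_1$ with $d\ge2$, we have $\rho\equiv1-1/d$. More generally, every density is turned into a singular law.

The harmonic mean has a simple explanation. A data point of norm $r$ makes $W$ travel along its ray at speed $r$. It spends time $1/r$ per unit length, and receives that weight in the regression. We first identify the ray chosen by the sampler, and then its speed. For necessity, we show that any averaging of speeds loses kinetic energy that an exact sampler would need.

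*Proof.* Write $L=\frac12\Delta+V\cdot\nabla$, and let $\mu\le G$ be the expected occupation measure of $Z$.

**Step 1: the ray.** Let $\varphi$ be smooth, with $\varphi(w)=\varphi_\infty(\hat w)$ for large $|w|$. For such $w$, the gradient is orthogonal to $w$, so

$$|v\cdot\nabla\varphi(w)|\le C_\varphi\,\delta(v,w)/|w|,\qquad|\Delta\varphi(w)|+|\nabla\varphi(w)|^2\le C_\varphi/|w|^2 .$$

Summing (3.1) over dyadic shells shows that $\mathbb E[|X\cdot\nabla\varphi|G_X]$ and $(|\Delta\varphi|+|\nabla\varphi|^2)G$ are integrable. By Itô's formula, $\varphi(Z_u)$ converges almost surely, and

$$\mathbb E\lim_{u}\varphi(Z_u)=\varphi(0)+\int L\varphi\,d\mu,\qquad\mathbb E\,\varphi_\infty(\hat X)=\varphi(0)+\int(L\varphi)G .\tag{3.2}$$

If $\varphi$ has compact support, its limit along $Z$ is zero because $\mu$ is locally finite. Hence $|Z_u|\to\infty$, and $\hat Z_u$ converges almost surely to some $\Theta$. Also, the nonnegative measure $H=G-\mu$ satisfies $\int L\varphi\,dH=0$ for $\varphi\in C_c^\infty$.

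Let $\chi_R(w)=\chi(|w|/R)$, where $\chi$ is smooth and nonincreasing, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Since $(V\cdot\hat w)_-\le\delta(V,w)$,

$$(L\chi_R)_+\le C_d\big(R^{-1}\delta(V,w)+R^{-2}\big)\mathbf 1_{\mathbb B_{2R}} .$$

By (3.1), $\int|L\chi_R|\,dH=2\int(L\chi_R)_+\,dH\to0$.

For general $\varphi$ as above and large $R$, the gradients of $\varphi$ and $\chi_R$ are orthogonal. Thus

$$0=\int L(\varphi\chi_R)\,dH=\int(\chi_RL\varphi+\varphi L\chi_R)\,dH\longrightarrow\int L\varphi\,dH .$$

By (3.2), $\Theta$ has the law of $\hat X$.

**Step 2: the speed.** Put $J=\mathbb E[(X-\Phi(\hat X))G_X]$. We claim that $Z_u/u\to\Phi(\Theta)$ in $L^1$ whenever

$$\int_{\mathbb B_R}|J|=o(R).\tag{3.3}$$

Given $\varepsilon>0$, choose a continuous map $\Phi_\varepsilon$ from the unit sphere to $\mathbb B_D$ with $\mathbb E[(1+|X|^{-1})|\Phi-\Phi_\varepsilon|(\hat X)]\le\varepsilon$. Then

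$$(V(w)-\Phi_\varepsilon(\hat w))G(w)=J(w)+\mathbb E[(\Phi-\Phi_\varepsilon)(\hat X)G_X(w)]+\mathbb E[(\Phi_\varepsilon(\hat X)-\Phi_\varepsilon(\hat w))G_X(w)].$$

The second term has $L^1(\mathbb B_R)$ norm at most $2\varepsilon R$, by Lemma 3.3(i). For the third, fix $x$ with $|x|=r$. The direction of $ux+B_u$ tends to $\hat x$. Splitting the time integral at $2R/r$ and using Lemma 3.3(ii), we obtain

$$\frac1R\int_{\mathbb B_R}|\Phi_\varepsilon(\hat x)-\Phi_\varepsilon(\hat w)|\,G_x(w)\,dw\to0 .$$

This quantity is at most $4D/r$, so its average over $x\sim p_0$ also tends to zero. Therefore

$$\limsup_{R\to\infty}\frac1R\int_{\mathbb B_R}|V(w)-\Phi_\varepsilon(\hat w)|\,G(w)\,dw\le2\varepsilon .$$

On the event $\max_{s\le u}|B_s|\le Du$, whose probability tends to one, $Z$ stays in $\mathbb B_{2Du}$ until time $u$. Since $\mu\le G$,

$$\limsup_{u\to\infty}\mathbb E\Big|\frac{Z_u}u-\frac1u\int_0^u\Phi_\varepsilon(\hat Z_s)\,ds\Big|\le4D\varepsilon .$$

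By Step 1, the time average tends to $\Phi_\varepsilon(\Theta)$, and $\mathbb E|\Phi_\varepsilon-\Phi|(\Theta)\le\varepsilon$. This proves the claim. For a radial graph we have $J=0$, which gives sufficiency in (a) and the first case of (b).

**Step 3: densities.** For an integrable vector field $a$ with $\|a\|_*:=\int|a(x)|/|x|\,dx<\infty$, let $a_v(z)=v^{-d}a(z/v)$. Define

$$A_Ra(z)=R^{d-1}\int a(x)G_x(Rz)\,dx=\int_0^\infty(a_v*\gamma_{v/R})(z)\,dv,\qquad Aa=\int_0^\infty a_v\,dv .$$

Both have $L^1(\mathbb B_1)$ norm at most $2\|a\|_*$.

Suppose first that $a$ vanishes on $\mathbb B_r$. The integrals over $v\le2/r$ converge in $L^1$ by dominated convergence. On $\mathbb B_1$, the range $v>2/r$ contributes nothing to $Aa$. By Lemma 3.3(ii), it contributes at most $2\|a\|_1/(r^2R)$ to the norm of $A_Ra$. Thus $A_Ra\to Aa$ in $L^1(\mathbb B_1)$, and this extends to all $a$ by approximation in $\|\cdot\|_*$.

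Take $a(x)=(x-\Phi(\hat x))p_0(x)$. For bounded $\varphi$ supported in $\mathbb B_1$,

$$\int\varphi\,Aa=\mathbb E\Big[\hat X\Big(1-\frac{\rho(\hat X)}{|X|}\Big)\int_0^1\varphi(s\hat X)\,ds\Big]=0$$

by the definition of $\rho$. Hence $R^{-1}\int_{\mathbb B_R}|J|=\|A_Ra\|_{L^1(\mathbb B_1)}\to0$. This verifies (3.3) and completes (b).

**Step 4: necessity.** Assume only that $|Z_u|/u$ converges in law to $|X|$. Let $S$ be the first time that $|Z|=R$. Then $\mathbb ES\le2MR$ and $\mathbb E|B_S|\le\sqrt{2dMR}$. Put $a=\min(R/S,D)$. Since $|V|^2\ge2a|V|-a^2$,

$$\int_0^S|V(Z_u)|^2du\ge2a(R-|B_S|)-a^2S\ge aR-2D|B_S| .$$

For $0<s<D$ we have $\mathbb P(a\ge s)\ge\mathbb P(|Z_{R/s}|>R)$, whose lower limit as $R\to\infty$ is at least $\mathbb P(|X|>s)$. Fatou's lemma and $\mu\le G$ give

$$\liminf_{R\to\infty}\frac1R\int_{\mathbb B_R}|V|^2G\ge\mathbb E|X| .$$

On the other hand, Lemma 3.3(i) gives $\mathbb E[|X|^2G_X(\mathbb B_R)]\le R\,\mathbb E|X|+\frac12$. Consequently,

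$$Q_R:=\int_{\mathbb B_R}\mathbb E\big[|X-V|^2G_X\big]=\mathbb E\big[|X|^2G_X(\mathbb B_R)\big]-\int_{\mathbb B_R}|V|^2G=o(R).$$

Let $X'$ be a conditionally independent copy of $X$ given $\hat X$, and let $r\le r'$ be their two norms in increasing order. From $|X-V|^2+|X'-V|^2\ge\frac12|X-X'|^2$ we get

$$4Q_R\ge\mathbb E\Big[|X-X'|^2\int_{\mathbb B_R}\min(G_X,G_{X'})\Big].$$

Divide by $R$, and apply Lemma 3.3(i), (iv) and Fatou's lemma. This yields $\mathbb E[|X-X'|^2(r/r')^{d/2}/r']=0$. Thus $X=X'$ almost surely, and $p_0$ is a radial graph. ∎

The condition holds generically for low-dimensional data, with no smoothness requirement. The argument follows the almost-sure embedding idea of [2].

**Corollary 3.6.** *Let $d\ge2$, and let $X$ take values in a bounded Borel set $A$ with $\mathcal H^{d-1}(A)=0$. For Lebesgue-almost every $c\in\mathbb R^d$, the law of $X-c$ is a radial graph satisfying Assumption 3.1. It is therefore recovered by its perfectly trained sampler.*

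*Proof.* We may take $A$ to be $\sigma$-compact. Then so is

$$\{(x,\,x+s(y-x)):x,y\in A,\ s\in\mathbb R\}.$$

Its section at each $x$ is a locally Lipschitz image of $A\times\mathbb R$. This section is Lebesgue-null because $\mathcal H^d(A\times\mathbb R)=0$. By Fubini's theorem, for almost every $c$, the line through $c$ and $X$ almost surely contains no other point of $A$. Two copies of $X$ with the same direction from $c$ thus coincide almost surely. Finally, $c\mapsto\mathbb E|X-c|^{-1}$ is locally integrable. ∎

A more common design applies a bias-free network to the noisy point and the noise standard deviation, with no division [21]. It behaves in the opposite way, however it is trained.

**Proposition 3.7.** *Let $\bar f(x,t)=f(x/\alpha,u^{-1/2})$, with $f$ homogeneous and Lipschitz. Start the sampler from a nondegenerate Gaussian at a finite time. If its output converges in law to $\nu$, then $\nu$ is singular with respect to every radial graph.*

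*Proof.* Let $u_0$ be the initial value of $u$, and put $s=\log(u/u_0)$ and $\tilde Z=Z/\sqrt u$. Then

$$d\tilde Z_s=\big(f(\tilde Z_s,1)-\tfrac12\tilde Z_s\big)ds+dB_s,$$

and the output is $u_0^{-1/2}e^{-s/2}\tilde Z_s$.

Fix $c>1$ and $\varepsilon>0$. The law of $\tilde Z_{2\log c}$ has a density. For some $K$, it is therefore at most $K$ times the law of $\tilde Z_0$, plus a measure of mass at most $\varepsilon$. Apply the Markov property and let $s\to\infty$. For continuous $0\le b\le1$ this gives

$$\int b(cy)\,\nu(dy)\le K\int b\,d\nu+\varepsilon .$$

By approximation, $\nu(A)\le K\nu(cA)+\varepsilon$ for all Borel $A$. Hence $\nu(A)>0$ implies $\nu(cA)>0$ for every $c>1$. A radial graph is carried by a Borel set $A\not\ni0$ that meets each ray at most once. The uncountably many sets $cA$ are then disjoint, so $\nu(A)=0$. ∎

### 3.4 Early Stopping

We now stop both the training objective and the sampler at $T_0>0$, and allow an imperfectly trained network. Below, $\mathcal W_1$ is the Wasserstein distance and $C$ denotes a numerical constant.

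**Theorem 3.8 (Sampling Error).** *Let $\psi:\mathbb R^d\to\mathbb R$ be homogeneous and $\ell$-Lipschitz, and put $\varepsilon=\mathbb E|\psi(X)-1|$. For every finite $U\ge dM^2$ and measurable $F:\mathbb R^d\to\mathbb B_D$,*

$$\mathcal W_1\big(\operatorname{Law}(Z^F_U/U),p_0\big)\le2D\varepsilon+C(1+\ell MD^2)\sqrt{d/U}+D\sqrt{2\mathcal E_U(F)} .$$

Neither training nor sampling uses $\psi$. We can take $\varepsilon=0$ for data on the boundary of a convex body surrounding the origin, on a hyperplane missing the origin, or on a finite set with at most one point per ray. For every radial graph, $\varepsilon$ can be made arbitrarily small: take $\psi(x)=|x|\chi(\hat x)$, where $\chi$ is Lipschitz and $\mathbb E|\chi-1/\rho|(\hat X)$ is small.

The order $\sqrt{d/U}\asymp\sqrt{dT_0}$ cannot be improved, since it is attained for a point mass even with the exact score. The idea of the proof is that $\psi(Z_u)$ measures elapsed time, which forces the random time $\zeta$ to be close to $U$.

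*Proof.* Take $Z=Z^{V^U}$ and $\zeta$ from Lemma 3.4(a). Put $L=\frac12\Delta+V^U\cdot\nabla$ and $\Lambda=\ell MD\sqrt{dU}$. Appendix B constructs a smooth $\tilde\psi$ with $|\nabla\tilde\psi|\le2\ell$ and

$$\int|L\tilde\psi-1|\,G^U\le U\varepsilon+C\Lambda,\qquad\mathbb E|\tilde\psi(W_U)-\tilde\psi(0)-U|\le U\varepsilon+C\Lambda .\tag{3.4}$$

By Itô's formula,

$$\tilde\psi(Z_\zeta)-\tilde\psi(0)=\zeta+\int_0^\zeta(L\tilde\psi-1)(Z_u)\,du+\int_0^\zeta\nabla\tilde\psi(Z_u)\cdot dB_u .$$

Since $\mathbb E\zeta=U$, the last term has $L^2$ norm at most $2\ell\sqrt U$. Lemma 3.4(a) and (3.4) give

$$\mathbb E|\zeta-U|\le2U\varepsilon+C\Lambda .$$

Let $\bar Z$ follow the drift $V^U$ until $\zeta$ and the drift $F$ afterwards. Both drifts are bounded by $D$, so

$$\mathbb E|\bar Z_U-\bar Z_\zeta|\le D\,\mathbb E|\zeta-U|+2\sqrt{dU}.$$

Moreover, $\bar Z_\zeta/U$ has the law of $X+B_U/U$. Therefore

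$$\mathcal W_1\big(\operatorname{Law}(\bar Z_U/U),p_0\big)\le2D\varepsilon+C(1+\ell MD^2)\sqrt{d/U}.$$

By Girsanov's theorem and Lemma 3.4(a),

$$\mathrm{KL}\big(\operatorname{Law}(\bar Z_U)\,\|\,\operatorname{Law}(Z^F_U)\big)\le\tfrac12\mathbb E\int_0^\zeta|F-V^U|^2(Z_u)\,du=\mathcal E_U(F).$$

Projecting $\bar Z_U/U$ or $Z^F_U/U$ onto $\mathbb B_D$ moves it by at most $\sqrt{d/U}$ in expectation. By Pinsker's inequality, the projected laws are within $2D\sqrt{\mathcal E_U(F)/2}$ in $\mathcal W_1$. The triangle inequality finishes the proof. ∎

### 3.5 Optimization and Generalization

Consider the architecture (1.1) with the initialization of [6]. For $r\le m/2$, the vectors $a_r\sim\mathrm{Unif}\{\pm1\}^d$ and $\omega_r\sim\mathcal N(0,I_{d+1})$ are independent. The other half of the neurons have parameters $(-a_r,\omega_r)$. Only the $\omega_r$ are trained.

Draw $N$ independent triples $(t_j,X_{0,j},X_{t_j})$, with $u(t_j)$ uniform on $[0,U]$. Put $z_j=(X_{t_j}/\tau(t_j),1)$. Run $n$ steps of GD on

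$$\frac1{2N}\sum_{j=1}^N|f(z_j)-X_{0,j}|^2$$

with step size $\eta=(1+dU+D^2U^2)^{-1}$. Write $f_n$ for the result and $F_{n,N,m}=\Pi_Df_n(\cdot,1)$.

**Theorem 3.9 (Consistency of GD).** *If $p_0$ is a radial graph, then*

$$\lim_{U\to\infty}\limsup_{n\to\infty}\limsup_{N\to\infty}\limsup_{m\to\infty}\ \mathbb E\,\mathcal W_1\big(\operatorname{Law}(Z_U^{F_{n,N,m}}/U),p_0\big)=0,$$

*where the law is conditional on the training data and the initialization.*

*Proof.* Appendix C shows that, for fixed $U$, $\mathbb E\,\mathcal E_U(F_{n,N,m})$ vanishes under the three inner limits. Apply Theorem 3.8, let $U\to\infty$, and then let $\varepsilon\to0$. ∎

## 4 Conclusion and Discussions

With the parametric form (2.1), a bias-free network represents the score only for data of constant norm. Yet the perfectly trained model recovers every radial graph, and nothing else. For this architecture, a lower bound on the score error does not imply a failure of generation.

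Several questions remain. Theorem 3.9 gives consistency but no rate in $N$ or $m$. For singular laws that are not radial graphs, we prove that recovery fails but do not describe the output. We also have not determined the law generated by the original parameterization of [6]. Finally, our time input is of the order of the noise variance, while that of Proposition 3.7 is the standard deviation. It would be interesting to understand the powers in between.

## References

[1] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18, 2017.

[2] K. Barański, Y. Gutman and A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 33, 2020.

[3] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

[4] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 23, 2013.

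[5] I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Relat. Fields*, 71, 1986.

[6] Y. Han, M. Razaviyayn and R. Xu. Neural network-based score estimation in diffusion models: Optimization and generalization. arXiv:2401.15604, version of April 2026.

[7] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[8] Z. Kadkhodaie, A.-A. Pooladian, S. Chewi and E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639.

[9] N. Khelifa, R. Turner and R. Venkataramanan. Diffusion models observe only gradients: A geometric perspective on score matching errors. arXiv:2606.06179.

[10] N. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

[11] N. Krylov. Once more about the connection between elliptic operators and Itô's stochastic equations. In *Statistics and Control of Stochastic Processes*, 1985.

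[12] N. Krylov. *Lectures on Elliptic and Parabolic Equations in Sobolev Spaces*. AMS, 2008.

[13] S. Mohan, Z. Kadkhodaie, E. Simoncelli and C. Fernandez-Granda. Robust and interpretable blind image denoising via bias-free convolutional neural networks. *ICLR*, 2020.

[14] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.

[15] M. Sahraee-Ardakan, M. Delbracio and P. Milanfar. The geometry of noise: Why diffusion models don't need noise conditioning. arXiv:2602.18428.

[16] Y. Song, C. Durkan, I. Murray and S. Ermon. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021.

[17] Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

[18] S. Strasman, S. Surendran and S. Le Corff. Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775.

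[19] Y. Wu et al. Unlocking continuous diffusion language models via discrete stochastic localization. arXiv:2602.16169.

[20] Y. Xu, Z. Liu, M. Tegmark and T. Jaakkola. Poisson flow generative models. *NeurIPS*, 2022.

[21] K. Zhang et al. Plug-and-play image restoration with deep denoiser prior. *IEEE TPAMI*, 44, 2022.

[22] From adaptive filtering to diffusion models on natural image manifolds: A primer. arXiv:2612.35771.

## Appendix

### A Proof of Lemma 3.3

A one-dimensional Brownian motion with drift $r>0$, started at zero, has expected occupation density $r^{-1}e^{-2r\max(-y,0)}$.

(i) Applying this to $\hat x\cdot(ux+B_u)$ gives the upper bounds. The matching lower limit follows from Fatou's lemma, since

$$G_x(\mathbb B_R)/R=\int_0^\infty\mathbb P(|vx+B_{Rv}/R|\le1)\,dv .$$

(ii) If $u\ge2R/r$ and $|ux+B_u|\le R$, then $ur/2+\hat x\cdot B_u\le0$. A Brownian motion with drift $r/2$ spends expected time $2/r^2$ below zero.

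(iii) We have $\delta(x,ux+B_u)\le\min(|B_u|/u,r)$. Use the first bound for $u\le2R/r$, and the second together with (ii) for larger $u$.

(iv) We have $G_x(w)=r^{-1}\int_0^\infty\gamma_{s/r}(w-s\hat x)\,ds$ and $\gamma_{s/r}\ge(r/r')^{d/2}\gamma_{s/r'}$. ∎

### B Auxiliary Results for Theorem 3.8

We smooth $\psi$ at a scale that grows with $|w|$. Let $\xi\sim\mathcal N(0,I_d)$, and put

$$\Psi(w,v)=\mathbb E\,\psi(w+\sqrt v\,\xi),\qquad\beta=\ell\sqrt{d/v}.$$

Then $|\Psi-\psi|\le\ell\sqrt{dv}$ and $|\nabla\Psi|\le\ell$. Gaussian integration by parts gives $2|\partial_v\Psi|=|\Delta\Psi|\le\beta$. Differentiating $\Delta\Psi(\cdot,v)=\gamma_{v/2}*\Delta\Psi(\cdot,v/2)$ in space gives

$$|\nabla\partial_v\Psi|\le C\beta/\sqrt v,\qquad|\partial_v^2\Psi|\le C\sqrt d\,\beta/v .$$

Set $v(w)=M\sqrt{d^2M^2+|w|^2}$ and $\tilde\psi(w)=\Psi(w,v(w))$. We have $v\ge\max(dM^2,M|w|)$, $|\nabla v|\le M$ and $|\Delta v|\le1$. Evaluating $\beta$ and $\nabla\Psi$ at $v=v(w)$, the chain rule gives

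$$|\nabla\tilde\psi-\nabla\Psi|\le M\beta/2\le\ell/2,\qquad|\Delta\tilde\psi|\le C\beta .\tag{B.1}$$

Since $G^U(\mathbb B_R)\le\min(2MR,U)$,

$$\int\beta\,G^U\le\ell\sqrt{d/M}\int_0^\infty\tfrac12R^{-3/2}\min(2MR,U)\,dR=\ell\sqrt{8dU}.\tag{B.2}$$

At a point $y=ux+z$ where $\psi$ is differentiable, Euler's identity $y\cdot\nabla\psi(y)=\psi(y)$ implies

$$|x\cdot\nabla\psi(y)-\psi(x)|\le2\ell|z|/u .$$

For $u\ge dM^2$ we also have

$$\mathbb E\,v(W_u)\le dM^2+MDu+M\sqrt{du}\le3MDu .$$

Taking $z=B_u+\sqrt{v(W_u)}\,\xi$, with $\xi$ independent of $(X,B)$, we obtain

$$\mathbb E\big|X\cdot\nabla\Psi(W_u,v(W_u))-\psi(X)\big|\le C\ell MD\sqrt{d/u}.\tag{B.3}$$

For $u<dM^2$, (B.3) follows from the trivial bound $2\ell D$. Jensen's inequality and (B.1)–(B.3) now give

$$\int|L\tilde\psi-1|\,G^U\le\int_0^U\mathbb E\big|X\cdot\nabla\tilde\psi(W_u)+\tfrac12\Delta\tilde\psi(W_u)-1\big|\,du\le U\varepsilon+C\Lambda .$$

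Finally, since $U\ge dM^2$,

$$\mathbb E|\tilde\psi(W_U)-\tilde\psi(0)-U|\le U\varepsilon+\ell\sqrt{dU}+\ell\sqrt{3dMDU}+\ell dM\le U\varepsilon+C\Lambda .$$

This proves (3.4). ∎

### C Auxiliary Results for Theorem 3.9

Fix $U$. We take the three limits in turn, following the standard NTK argument [7, 6]. Let

$$\kappa(z,z')=(z\cdot z')\,\mathbb P(\omega\cdot z\ge0,\ \omega\cdot z'\ge0),\qquad\omega\sim\mathcal N(0,I_{d+1}).$$

**Width.** Fix the data. Define $f_0^N=0$ and

$$f^N_{n+1}=f^N_n-\frac\eta N\sum_j\kappa(\cdot,z_j)\big(f_n^N(z_j)-X_{0,j}\big).$$

We show by induction that $f_n(z)\to f^N_n(z)$ in probability as $m\to\infty$, for each $z=(w,1)$. The initialization gives $f_0=0$.

Suppose the claim holds through step $n$. The residuals are then $O_{\mathbb P}(1)$. Through step $n+1$, every weight therefore moves by $O_{\mathbb P}(m^{-1/2})$, uniformly over neurons. The initial preactivations have no atom at zero, so the fraction of neurons that change activation at $z$ or at some $z_j$ is $o_{\mathbb P}(1)$. Each neuron contributes $O_{\mathbb P}(1/m)$ to $f_{n+1}(z)-f_n(z)$, again uniformly. We may thus freeze the activations at initialization, with error $o_{\mathbb P}(1)$. The law of large numbers and $\mathbb E[a_ra_r^\top]=I_d$ complete the induction.

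By bounded convergence and nonexpansiveness of $\Pi_D$,

$$\limsup_{m\to\infty}\mathbb E\,\mathcal E_U(F_{n,N,m})\le\mathbb E\min\big\{\mathcal E_U(f_n^N(\cdot,1)),\,2D^2U\big\}.\tag{C.1}$$

**Sample size.** Define $f_n^\infty$ by replacing the empirical average in the recursion with its expectation. In the reproducing kernel Hilbert space of $\kappa I_d$, we have $|f(z)|\le|z|\,\|f\|$. The law of large numbers in this space gives, almost surely,

$$\|f^N_{n+1}-f^\infty_{n+1}\|\le\Big(1+\frac\eta N\sum_j|z_j|^2\Big)\|f_n^N-f_n^\infty\|+o(1).$$

Hence $f_n^N\to f_n^\infty$ for each $n$. As $N\to\infty$, the upper limit of the right side of (C.1) is at most $\mathcal E_U(f^\infty_n(\cdot,1))$.

**Iterations.** Let $\nu=G^U/U$, and let $\mathcal K$ be the integral operator on $L^2(\nu)$ with kernel $\kappa((w,1),(w',1))$. In each coordinate,

$$f_n^\infty(\cdot,1)-V^U=-(I-\eta\mathcal K)^nV^U .$$

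The operator $\mathcal K$ is positive semidefinite, with trace at most $\mathbb E|z_1|^2\le1/\eta$. It is also injective. Indeed,

$$\langle b,\mathcal Kb\rangle=\mathbb E_\omega\Big|\int_{\{\omega\cdot(w,1)\ge0\}}b(w)\,(w,1)\,\nu(dw)\Big|^2 .$$

If this is zero, the last coordinate shows that the absolutely continuous signed measure $b\nu$ vanishes on almost every half-space, and hence on all of them. Its Fourier transform is then zero, so $b=0$. By the spectral theorem, $(I-\eta\mathcal K)^n\to0$ strongly. Thus $\mathcal E_U(f_n^\infty(\cdot,1))\to0$. ∎
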